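# Three actions are necessary and sufficient for learning Nash equilibrium under arbitrary delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents who play a repeated finite game through the delayed, asynchronous system of Pal and La, and ask whether an equilibrium can be learned when nothing is assumed about the size of the delays. We give a rule that uses only an agent's own realized payoffs as feedback. In every generic game with at least three actions per agent, the strategies converge to a Nash equilibrium *with probability one*, for *every* sequence of finite, order-preserving delays. A fourth action is used if the system does not start at rest. If a pure equilibrium exists, the agents stop at one in finite time. Further, we prove that the third action is indispensable. If even one agent has only two actions, no uncoupled rule learns approximate equilibria in almost all games, regardless of its memory and randomization.

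## 1 Introduction

We study what agents can learn about a game when they do not know how old their information is. An agent updates at its own times, and each payoff it receives is generated by actions that the other agents chose at different, unknown moments in the past. Some of those actions are never seen, while others are seen many times.

Pal and La [16] introduced this model for interacting engineering systems. They proved that a simple rule reaches a pure-strategy Nash equilibrium (PSNE) in every interdependent game that has one, provided that the delays have light tails. Their proof waits for a stretch of time in which the relevant delays are all short. In distributed computation, by contrast, the benchmark for an asynchronous algorithm is convergence whenever all information arrives *eventually* [4]. Under that requirement, short delays may never recur, and no waiting time is ever known to be long enough.

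We determine when Nash equilibrium can be learned to this standard. The answer depends only on the numbers of actions: **it is possible if and only if every agent has at least three.** There are three results.

1. In generic games, a payoff-based rule converges almost surely to an exact Nash equilibrium, pure or mixed, under all finite delays (Theorem 6.1). It needs three actions per agent if the system starts at rest, and four under arbitrary initial conditions.
2. If a PSNE exists, the rule terminates at one. When the delays happen to be bounded, the expected time is linear in the unknown bound (Theorem 6.2).
3. If some agent has two actions, every uncoupled rule fails, even with a common clock and observed actions (Theorem 6.3).

The positive results rest on two observations. First, an agent can signal by *omitting* an action. If every agent randomizes over all its actions but one, an observer can verify that all the others have changed their omitted actions just by counting distinct payoffs. It need not know which profile produced which payoff. Second, deleting repetitions from an observed sequence of actions removes the effect of the delays. What remains identifies the sender's mixed strategy when there are three or more actions. With two actions it is merely alternating, and a Ramsey-type argument shows that the timing of the alternations cannot help.

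Section 2 reviews earlier work. Sections 3 and 4 define the game and the delays. Section 5 gives the rule, and Section 6 states the results. The proofs are in the appendices.

## 2 Related Literature

Without delays, the possibilities of uncoupled learning are well studied. Hart and Mas-Colell [12] obtain almost sure convergence when actions are observed. Foster and Young [8] and Germano and Lugosi [10] develop regret testing, which needs only an agent's own payoffs. Babichenko [2] shows that almost sure convergence of play to a PSNE in generic games is impossible if agents know only their own action sets and histories. Some knowledge of the other agents, such as we assume, is thus unavoidable in Theorem 6.2. The idea of communicating payoff information through play is well established; see [12] and Hart and Mansour [11].

With delays, the closest work is [16]. Its agents monitor the payoffs of all their actions, but need not know their index or the size of the game. Other convergence results concern special classes of games and restrict the timing. Héliou et al. [13] treat continuous games with a diagonal concavity property under delays of controlled growth. Ao et al. [1] treat zero-sum polymatrix games, and Yongacoglu et al. [18] treat unsynchronized learning in weakly acyclic games. Esposito et al. [7] allow arbitrary delays in smooth zero-sum and related games. Their bound on the error of averaged play is proportional to the maximum number of outstanding gradients divided by the horizon. We know of no earlier rule that converges in generic finite games under all finite delays.

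On the negative side, Jaggard et al. [14] show that asynchrony can prevent the convergence of deterministic, self-independent dynamics with bounded recall. Limits of content-free signals are known for delay-insensitive circuits [15] and for deterministic two-party protocols with irrevocable outputs [5]. Theorem 6.3 allows randomization and unlimited memory, and rules out convergence even in the limit.

Our agents take turns as in a token ring [6], and acknowledge a signal by changing their own, as in the alternating bit protocol [3]. Those protocols presuppose readable signals, which our agents must first construct. The impossibility proof uses ultrafilter trees, a standard device of infinite-dimensional Ramsey theory [17], in the spirit of Galvin and Prikry [9].

## 3 Learning in games

**A. Finite stage game:** The agents are $\mathcal P=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has the action set $\mathcal A_i=\{0,\dots,m_i-1\}$, with $m_i\ge2$, and a payoff function $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Put $M=|\mathcal A|$.

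A profile of mixed strategies is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ by deviating. It is a Nash equilibrium if $\varepsilon=0$. "Almost every game" refers to Lebesgue measure on the payoffs.

**B. Infinitely repeated game:** The initial profile $\mathbf a(1)$ is given and arbitrary. At each later update, an agent draws its action from a mixed strategy determined by its history, independently of the draws of the others. We write $\mathbf p_i(t)$ for the strategy used at agent $i$'s latest update up to time $t\in\mathbb N$, and $a_i(t)$ for the action drawn.

Each agent knows its index and the numbers $n,m_1,\dots,m_n$. A rule is *payoff-based* if an agent otherwise uses only the sequence of its own actions and received payoffs. A rule is *uncoupled* if an agent may also use its own payoff function, the clock, and the delayed actions that generated its payoffs.

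## 4 System model

Agent $i$ updates at integer times $1=T^i_1<T^i_2<\cdots$. Let $a_i[k]=a_i(T_k^i)$. The payoff of this action arrives at time $T^i_{k+1}$, just before the next choice, and equals

$$u_i[k]=U_i\Big(a_i[k],\ \big(a_j[\kappa^i_j(k)]\big)_{j\ne i}\Big).\tag{1}$$

Here $\kappa^i_j(k)$ is the index of the action of agent $j$ that is in effect at agent $i$'s system when the payoff is generated. Index $0$ stands for an arbitrary initial value $\bar a^i_j$. We call $(a_i[k],u_i[k])$ an *observation*.

A *schedule* is a collection of update times and indices with the following properties.

- **D1 (causality).** If $\kappa^i_j(k)=\ell\ge1$, then $T^j_\ell<T^i_{k+1}$.
- **D2 (order).** $\kappa^i_j(k)$ is nondecreasing in $k$.
- **D3 (finite delays).** $\kappa^i_j(k)\to\infty$ as $k\to\infty$.

This is the model of [16] with its finiteness and ordering assumptions (A2 and A3), but without its independence and tail assumptions (A1 and A4). The indices are never revealed to the agents. Our positive results hold for every fixed schedule. By conditioning, they also hold for every random schedule that is independent of the agents' random draws.

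The system *starts at rest* if $\bar a^i_j=a_j(1)$ for all $i\ne j$, that is, if the initial actions are already in effect. In that case we replace index $0$ by index $1$.

We measure time in *epochs*. Let $t_0=1$. Let $t_{e+1}$ be the first time by which every agent has received a payoff generated entirely by actions chosen after $t_e$. These times are finite and depend only on the schedule. If all inter-update times, and all delays before actions take effect, are at most $\Delta$, then $t_{e+1}-t_e\le4\Delta$.

## 5 Proposed Algorithm

We call the rule *Omit and Refine* (OAR). An agent is in one of three states:

- *Explore*, which is divided into rounds $0,1,\dots,R$, where $R=4M+3$;
- *Converged*, which is final;
- *Refine*, which is divided into levels $1,2,\dots$.

Every agent begins in round $0$ and names its actions so that its initial action is $0$. Let $Z=\{0\}$ if the system starts at rest, and $Z=\{0,1\}$ otherwise. We assume that $m_j\ge|Z|+2$ for all $j$.

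During Explore, the agents learn their own payoff functions and find all PSNEs. If there is none, they use Refine to approach a mixed equilibrium. Appendix A shows that each quantity below is known to the agent when it is needed. Unspecified choices are made in a fixed order.

### 5.1 Action updates

**Action Selection Rule** for agent $j$:

1. In round $r$, draw uniformly from $B_j^r$, where $B_j^0=Z$ and $B_j^r=\mathcal A_j\setminus\{o_j^r\}$ for $r\ge1$.
2. In state Converged, play $a_j^\star$.
3. At level $r$, draw from the codeword chosen on entering that level.

*Omitted actions.* Enumerate $\mathcal A$ as $\mathbf a^1,\dots,\mathbf a^M$. Let $\mathbf a^\star$ be the first PSNE in this list, or the zero profile if there is none. With addition modulo $m_j$, and for $s=1,\dots,M$, the omitted actions are as follows.

| Round $r$ | Omitted action $o_j^r$ |
|---|---|
| $1$ | $m_j-1$ |
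| $3s$ | $a_j^s$ |
| $3s+1$ | $a_j^s+1$ |
| $3M+1+s$ | $o_j^{r-1}+1$ if $a_j^s$ is a best reply to $\mathbf a^s_{-j}$, and $o_j^{r-1}+2$ otherwise |
| $R$ | $a_j^\star$ |
| $3s-1$ and $R-1$ | the least action different from $o_j^{r-1}$ and $o_j^{r+1}$ |

Since $m_j\ge3$, consecutive omitted actions always differ. Also $Z\subsetneq B_j^1$.

*Codewords.* On entering Refine, agent $j$ rescales its payoffs into $[0,1]$ by a positive affine map. Its *cell of depth $r$* is the integer vector $(\lfloor2^rU_j(\mathbf a)\rfloor)_{\mathbf a\in\mathcal A}$ of the rescaled payoffs. A cell determines the cells of smaller depth.

For each $j$, fix in advance pairwise disjoint finite sets $\mathcal C_j^1,\mathcal C_j^2,\dots$ of full-support strategies. The members of $\mathcal C_j^r$ are the *codewords of level $r$*. Each is labelled by a possible cell of depth $r$. We require that the codewords with any given label come within $2^{-r}$ of every mixed strategy of agent $j$. Such sets can be chosen successively, since only finitely many points must be avoided at each step.

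Given cells $\mathbf c=(c_1,\dots,c_n)$ of depth $r$, let $K_r(\mathbf c)$ be the set of Nash equilibria of all games $V$ that satisfy $c_j\le2^rV_j\le c_j+1$ coordinatewise. This set is nonempty and compact. Fix a continuous surjection $\gamma$ from $[0,1]$ onto the set of mixed profiles, and put

$$\mathbf x^r(\mathbf c)=\gamma\big(\min\gamma^{-1}(K_r(\mathbf c))\big).\tag{2}$$

### 5.2 State dynamics

*Counting tests.* A *segment* is a run of consecutive observations of one agent. Its *record* $S$ is the set of observations occurring in it. Write $S(c)=\{u:(c,u)\in S\}$. Define

$$\beta_i^1=|Z|^{n-i}\prod_{j<i}(m_j-1),\qquad \beta_i^r=\prod_{j\ne i}(m_j-1)\quad(r\ge2),$$

$$\omega_i^2=|Z|^{n-i}\prod_{j<i}(m_j-2),\qquad \omega_i^r=\prod_{j\ne i}(m_j-2)\quad(r\ge3).$$

Agent $i$ *passes test $r$* as soon as its observations from round $r-1$ contain $2n$ disjoint segments with a common record $S$ such that

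- **T1.** $|S(c)|=\beta_i^r$ for all $c\in B_i^{r-1}$;
- **T2.** if $r\ge2$, then $|S(c)\cap S_i^{r-1}(c)|=\omega_i^r$ for all $c\in B_i^{r-1}\cap B_i^{r-2}$.

It then stores $S_i^r=S$. The set of actions in T2 is nonempty. Only agent $1$ takes test $R+1$.

For example, with three actions each and $r\ge3$, the agent waits until it repeatedly sees $2^{n-1}$ payoffs per action. For the action it also used in the previous round, exactly one of these payoffs must belong to its previous record.

*Reading codewords.* Once agent $i$ knows $U_i$, it can, in a generic game, recover the actions behind all its payoffs, including the past ones. Fix $j\ne i$ and put $y_k=a_j[\kappa_j^i(k)]$ for $k\ge1$. Step $k\ge2$ is a *departure from $a$* if $y_{k-1}=a\ne y_k$.

Split the steps into consecutive *blocks* $b=1,2,\dots$. Block $b$ is complete as soon as it contains $b^3$ departures from every action. Let $\widehat Q_b(a,a')$ be the fraction of its first $b^3$ departures from $a$ that lead to $a'$. For a strategy $q$, define

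$$Q_q(a,a')=\frac{q(a')}{1-q(a)}\qquad(a'\ne a,\ q(a)<1).$$

When $m_j\ge3$, the matrix $Q_q$ determines a full-support $q$. Indeed, $q(a')/q(a'')=Q_q(a,a')/Q_q(a,a'')$ for any third action $a$. Hence there is $\delta_r>0$ such that distinct codewords of an agent with levels at most $r+1$ have matrices at distance at least $\delta_r$ in the maximum norm.

Agent $i$ *accepts* $q\in\mathcal C_j^r$ once $r+1$ completed blocks satisfy

$$b>\max\{r,\,2/\delta_r\}\qquad\text{and}\qquad\|\widehat Q_b-Q_q\|\le1/b.\tag{3}$$

**State Update Rule** for agent $i$, with at most one transition per update:

- **S1.** In round $r-1<R$, move to round $r$ on passing test $r$.
- **S2.** In round $R$, agent $1$ leaves Explore on passing test $R+1$. Any other agent leaves when one of its round-$R$ observations shows agent $1$ playing $o_1^R=a_1^\star$.
- **S3.** On leaving Explore, enter Converged if there is a PSNE. Otherwise enter level $1$, with a level-$1$ codeword labelled by one's own cell.
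- **S4.** At level $r$, wait until a codeword of level at least $r$ has been accepted from every other agent. Their labels and one's own payoffs give cells $\mathbf c$ of depth $r$. Move to level $r+1$. Among the codewords of that level labelled by one's own cell, choose one nearest to $\mathbf x_i^r(\mathbf c)$.

## 6 Main results

**Assumption 1 (Genericity).** For every agent $i$ and action $c\in\mathcal A_i$, the map $\mathbf a_{-i}\mapsto U_i(c,\mathbf a_{-i})$ is injective.

This excludes only a finite union of hyperplanes in the space of games.

**Theorem 6.1.** *Let Assumption 1 hold. Suppose either that the system starts at rest and all $m_i\ge3$, or that all $m_i\ge4$. Then there is a Nash equilibrium $\mathbf x^\star$ such that, under OAR and every schedule, $\mathbf p(t)\to\mathbf x^\star$ with probability one.*

When a PSNE exists, the actions themselves become constant, and each agent knows when it has made its last move.

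**Theorem 6.2.** *Suppose in addition that the game has a PSNE. Under every schedule, with probability one, there is a finite first time $T^*$ at which all agents are in state Converged, and $\mathbf a(t)=\mathbf a^\star$ for $t\ge T^*$. With $L=\lceil M\ln(4nM)\rceil$,*

$$\mathbf P\big[T^*>t_{2nLs+1}\big]\le2^{nR}(3/4)^s\qquad(s\in\mathbb N).\tag{4}$$

*The expected number of epochs until $T^*$ is $O(n^2M^2\log M)$.*

Both theorems are proved in Appendix A. For delays bounded by an unknown $\Delta$, the expected time is $O(\Delta n^2M^2\log M)$. The bound obtained from the proof in [16] is exponential in $\Delta$.

The converse applies to the larger class of uncoupled rules.

**Theorem 6.3.** *Suppose that some agent has exactly two actions, and fix any initial condition. There is $\varepsilon>0$ such that every uncoupled rule fails on a set of games that is not null. Here the rule* fails *on a game if, under some schedule and with positive probability, $\mathbf p(t)$ is not an $\varepsilon$-equilibrium for infinitely many $t$.*

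The proof is in Appendix C. Its schedule has simultaneous updates, and only the actions of the two-action agent are delayed.

Say that a rule *learns* a game if, under every schedule, $\mathbf p(t)$ converges almost surely to a Nash equilibrium.

**Corollary 6.4.** *For fixed $n\ge2$ and $m_1,\dots,m_n\ge2$, the following are equivalent.*

*(i) Every agent has at least three actions.*

*(ii) Some payoff-based rule learns almost every game when the system starts at rest.*

*(iii) Some uncoupled rule learns every game under every initial condition.*

*Proof.* Theorem 6.3 shows that each of (ii) and (iii) implies (i). Theorem 6.1 shows that (i) implies (ii). For (iii), agents who know their payoff functions and see the delayed actions can start directly at level $1$ of Refine. Steps 4–6 of Appendix A then apply, since they use neither genericity nor the absence of a PSNE. ∎

## 7 Conclusion

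Learning a Nash equilibrium requires no assumption on the size of the delays, provided that every agent has a third action. Without that action, no uncoupled rule succeeds in general.

OAR is a possibility result for cooperating agents. It uses exact payoffs and knowledge of the size of the game, and Refine uses unbounded memory. We have not settled whether three actions suffice for payoff-based learning when the system does not start at rest. Theorem 6.3 uses games without a PSNE, so it does not decide the two-action case when a PSNE is promised. Finally, if the delays depend on the agents' draws, Lemma A.1 still guarantees that no agent enters Converged with a wrong action, but our proof of progress does not apply.

## A Proof of Theorems 6.1 and 6.2

Fix a schedule, and let $\mathcal F_t$ be generated by all actions chosen up to time $t$. We use three lemmas, which are proved in Appendix B.

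For test $r$ of agent $i$, put

$$\rho_j=\begin{cases}r,&j<i,\\ r-1,&j>i,\end{cases}\qquad\qquad\mathcal B_i^r=\prod_{j\ne i}B_j^{\rho_j}.$$

Then $|\mathcal B_i^r|=\beta_i^r$ and, for $r\ge2$, $|\mathcal B_i^r\cap\mathcal B_i^{r-1}|=\omega_i^r$. The first lemma says that stale information never fools a counting test.

**Lemma A.1.** *For every outcome of the draws, the following hold.*

*(a) If agent $i$ passes test $r$, then $S_i^r(c)=U_i(c,\mathcal B_i^r)$ for all $c\in B_i^{r-1}$.*

*(b) By then, it has received a payoff generated by a round-$\rho_j$ action of every $j\ne i$.*

*(c) The $nR+1$ tests are passed in the lexicographic order of $(r,i)$, and agent $1$ is the first to leave Explore.*

The second lemma gives progress.

**Lemma A.2.** *If agent $1$ has not left Explore at time $t_e$, then, conditionally on $\mathcal F_{t_e}$, the next test is passed by time $t_{e+2nL}$ with probability at least $1/2$.*

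For the third, fix $i\ne j$. Call step $k$ *fresh* if $\kappa_j^i(k)>\kappa_j^i(k-1)$. Every departure is fresh. A block is *$q$-pure* if the actions at all its fresh steps were drawn from the codeword $q$.

**Lemma A.3.** *With probability one, the following hold.*

*(a) There is $b_0$ such that, for every codeword $q$, every completed $q$-pure block $b\ge b_0$ satisfies $\|\widehat Q_b-Q_q\|\le1/b$.*

*(b) If agent $j$ eventually keeps one codeword, then each of its actions occurs infinitely often in $(y_k)$, and all blocks are completed.*

**Step 1: the agents learn what the rule requires.** For $\mathbf w\in\mathcal A_{-i}$, let $B(\mathbf w)=\prod_{j\ne i}(\mathcal A_j\setminus\{w_j\})$. By Lemma A.1(a), test $3s+1$ gives agent $i$ the set $U_i(c,B(\mathbf w))$ for every $c\ne a_i^s$. Here $w_j=a_j^s+1$ for $j<i$, and $w_j=a_j^s$ for $j>i$.

As $s$ varies, every pair $(c,\mathbf w)$ occurs. By Assumption 1,

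$$\{U_i(c,\mathbf v)\}=\bigcap_{\mathbf w:\ \mathbf v\in B(\mathbf w)}U_i(c,B(\mathbf w)).$$

Indeed, a profile $\mathbf v'$ with $v'_j\ne v_j$ is excluded by taking $w_j=v'_j$. So agent $i$ knows $U_i$ on passing test $3M+1$.

At each later test, it can recover $\mathcal B_i^r$ from $S_i^r$, and hence the omitted actions $o_j^{\rho_j}$. On passing test $R-1=4M+2$, it therefore knows all omitted actions through round $4M+1$. These encode all best replies, so it knows whether there is a PSNE and knows $\mathbf a^\star$.

**Step 2: games with a PSNE.** By Lemma A.2, the probability that agent $1$ has not left Explore after $2nLs$ epochs is at most

$$\mathbf P[\mathrm{Bin}(s,\tfrac12)\le nR]\le2^{nR}\,\mathbf E\big[2^{-\mathrm{Bin}(s,1/2)}\big]=2^{nR}(3/4)^s.$$

The expected number of epochs until it leaves is at most $4nL(nR+1)$. When it leaves, all other agents are in round $R$.

If there is a PSNE, agent $1$ then plays $a_1^\star=o_1^R$ forever. Every other agent sees this within one further epoch and enters Converged. This proves Theorem 6.2, and Theorem 6.1 for these games. From now on, assume that there is no PSNE.

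**Step 3: all agents enter Refine.** By the bound in Step 2, agent $1$ does so almost surely. Suppose that agent $k$ stays in round $R$ forever. It never again plays $o_k^R$, so agent $1$ completes only finitely many blocks of agent $k$'s actions. By (3), agent $1$ accepts only finitely many codewords from $k$, and so remains at some level forever. By Lemma A.3(b), agent $k$ then sees it play $o_1^R$ and leaves Explore, a contradiction.

**Step 4: late acceptances are correct.** Choose a finite, random $r_0$ such that, for all pairs of agents, blocks with index above $r_0$ obey Lemma A.3(a) and contain only actions drawn in Refine. This is possible by Step 3 and D3.

Suppose that agent $i$ accepts $q\in\mathcal C_j^\ell$ with $\ell\ge r_0$. We claim that

$$\text{agent }j\text{ has already used }q\text{, or has already reached level }\ell+2.\tag{5}$$

If $j$ has not reached level $\ell+2$, it has changed level at most $\ell$ times. By D2, one of the $\ell+1$ blocks in (3) is then $q'$-pure, for a codeword $q'$ of level at most $\ell+1$ that $j$ has used. For that block,

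$$\|Q_q-Q_{q'}\|\le2/b<\delta_\ell.$$

Hence $q=q'$, which proves (5).

In either case of (5), agent $j$ has reached level $\ell$. Consequently, for $r\ge r_0$, no agent leaves level $r$ before all agents have reached it. In particular, while $i$ is at level $r\ge r_0$, no agent can reach level $r+2$. By (5), the codewords that $i$ uses in S4 at that level were really used by their senders. It therefore obtains the true cells $\mathbf c^r$ of depth $r$.

**Step 5: every level is reached.** Suppose that some agent stays at a level forever, and let $r$ be the least such level. By Step 4, no agent leaves level $\max\{r+1,r_0\}$. So every agent eventually keeps one codeword, of level at least $r$. By Lemma A.3, all these codewords are eventually accepted. An agent at level $r$ then advances, a contradiction.

**Step 6: convergence.** The compact sets $K_r(\mathbf c^r)$ decrease. Their intersection is the set of Nash equilibria of the game, because the equilibrium inequalities are preserved under limits.

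The numbers $z_r=\min\gamma^{-1}(K_r(\mathbf c^r))$ are nondecreasing and so have a limit $z$. By (2), $\mathbf x^r(\mathbf c^r)\to\mathbf x^\star:=\gamma(z)$. This point belongs to every $K_r(\mathbf c^r)$, so it is a Nash equilibrium.

For $r\ge r_0$, agent $i$'s codeword at level $r+1$ is within $2^{-r-1}$ of $\mathbf x_i^r(\mathbf c^r)$. Step 5 now gives $\mathbf p(t)\to\mathbf x^\star$. ∎

## B Proofs of Lemmas A.1–A.3

**Proof of Lemma A.1.** If the system does not start at rest, assign the initial value $\bar a^i_j$ to a round $-1$. When considering observer $i$, put $B_j^{-1}=\{\bar a_j^i\}$. In both cases, $|B_j^\sigma|$ is strictly increasing in $\sigma$ up to $\sigma=1$, and constant afterwards.

First, if (b) holds up to some time, then so does (c). The order of the tests is immediate from (b). Moreover, after an agent $k>1$ passes test $R$, (b) and D2 show that it sees no action of agent $1$ from before round $R$. So it cannot see $o_1^R$ until agent $1$ has left Explore.

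We prove (a) and (b) by induction on time. Suppose that $i$ passes test $r$ at time $t$, and that both hold for all earlier passes.

No agent has left Explore before $t$, since otherwise all tests would be over. No $j\ne i$ has entered round $\rho_j+1$ before $t$, since by (b) that would require an earlier round-$r$ action of $i$. By D1, the actions of $j$ behind agent $i$'s observations thus come from rounds at most $\rho_j$.

For observations in agent $i$'s round $r-1$, there is also a lower bound on these rounds. If $r\ge2$, it is $\rho_j-1$, by D2 and (b) for the previous test. If $r=1$, it is $-1\ge\rho_j-2$.

Along these observations, the round of each $j$ therefore changes at most twice. There are fewer than $2n$ changes in total. So in one of the $2n$ segments, each $j$ is represented by a single round $\sigma_j\le\rho_j$. It follows that

$$S(c)\subseteq U_i\Big(c,\prod_{j\ne i}B_j^{\sigma_j}\Big).$$

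The right side has at most $\beta_i^r$ elements. By T1, the inclusion is an equality, and $|B_j^{\sigma_j}|=|B_j^{\rho_j}|$ for every $j$. Hence $\sigma_j=\rho_j$ whenever $\rho_j\le1$. This settles $r=1$.

For $r\ge2$, take $c\in B_i^{r-1}\cap B_i^{r-2}$. Assumption 1, T2, and (a) for the previous test give

$$\prod_{j\ne i}\big|B_j^{\sigma_j}\cap B_j^{\rho_j-1}\big|=\omega_i^r=\prod_{j\ne i}\big|B_j^{\rho_j}\cap B_j^{\rho_j-1}\big|.$$

All factors are positive. If $\sigma_j=\rho_j$, the two factors for $j$ agree. Otherwise $\sigma_j=\rho_j-1\ge1$, and they are $m_j-1$ on the left and $m_j-2$ on the right. Equality therefore forces $\sigma_j=\rho_j$ for all $j$. This gives (a) and (b). ∎

**Proof of Lemma A.2.** Let the next test be test $r$ of agent $i$. By Lemma A.1(c), nobody changes round or state before it is passed. Until then, we can couple the process with one in which the agents keep their current sets forever.

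In that process, choose in each epoch after $t_e$ an observation of $i$ that is received within the epoch and generated by actions chosen within it. These observations use disjoint draws. They are thus independent and uniform on

$$S=\{(c,U_i(c,\mathbf v)):c\in B_i^{r-1},\ \mathbf v\in\mathcal B_i^r\}.$$

By D2, every observation from the first chosen one onward lies in $S$.

Divide the next $2nL$ epochs into $2n$ groups of $L$. Since $|S|\le M$, the chosen observations of a group fail to cover $S$ with probability at most $Me^{-L/M}\le1/(4n)$. With probability at least $1/2$, all groups cover $S$, and we obtain $2n$ disjoint segments with record $S$. This record satisfies T1 and T2, by Assumption 1 and Lemma A.1(a). ∎

**Proof of Lemma A.3.** The fresh steps $k_1<k_2<\cdots$ depend only on the schedule, and there are infinitely many by D3. Let $\mathcal G_s$ be generated by all actions chosen strictly before the time at which agent $j$ chose $y_{k_s}$. This $\sigma$-field determines all earlier $y_k$. By D1, it also determines the strategy $p_s$ from which $y_{k_s}$ is drawn, and $p_s$ is the conditional law of $y_{k_s}$. Part (b) now follows from the conditional Borel–Cantelli lemma.

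For (a), fix $b$ and $a\ne a'$. Let $J_s$ indicate that step $k_s$ is one of the first $b^3$ departures from $a$ in block $b$. Then $J_s$ is a $\mathcal G_s$-measurable indicator times $\mathbf 1\{y_{k_s}\ne a\}$. Put

$$D_s=J_s\big(\mathbf 1\{y_{k_s}=a'\}-Q_{p_s}(a,a')\big),$$

with $D_s=0$ when $J_s=0$. Given $\mathcal G_s$ and $J_s=1$, this is a centered Bernoulli variable. By Hoeffding's lemma,

$$\exp\Big(\lambda\sum_{s'\le s}D_{s'}-\frac{\lambda^2}{8}\sum_{s'\le s}J_{s'}\Big)$$

is a supermartingale. Taking $\lambda=\pm4/b$ gives

$$\mathbf P\Big[\text{block }b\text{ is completed and }\Big|\sum_sD_s\Big|>b^2\Big]\le2e^{-2b}.$$

For a completed $q$-pure block, $\sum_sD_s=b^3\big(\widehat Q_b(a,a')-Q_q(a,a')\big)$. The Borel–Cantelli lemma gives (a). ∎

## C Proof of Theorem 6.3

Let agent $1$ have actions $0$ and $1$. For $\theta\in\{1/4,3/4\}$, define a game $G^\theta$ by

$$U_1(\mathbf a)=a_1\big(\mathbf 1\{a_2=0\}-\theta\big),\qquad U_2(\mathbf a)=\mathbf 1\{a_2=0\}\big(\tfrac12-a_1\big),$$

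with zero payoffs for any other agents. Let $p$ be the probability of $a_1=1$, and $q$ the probability of $a_2=0$.

At an equilibrium, $q>\theta$ would force $p=1$ and then $q=0$. Likewise, $q<\theta$ would force $p=0$ and then $q=1$. So every equilibrium has $q=\theta$, and hence $p=1/2$. By compactness, there is $\varepsilon>0$ such that every $\varepsilon$-equilibrium of a game within $\varepsilon$ of $G^\theta$ satisfies

$$1/3<p<2/3,\qquad|q-\theta|<1/4.\tag{6}$$

Suppose that a rule fails only on a null set. By translation invariance, there is a perturbation $W$ of size less than $\varepsilon$ such that it fails on neither $G^-=G^{1/4}+W$ nor $G^+=G^{3/4}+W$. Agents $2,\dots,n$ have the same payoff functions in these two games. They therefore respond in the same way to what they see.

**The schedules.** Let $H=\{\tau_1<\tau_2<\cdots\}$ be an infinite set of integers greater than $\tau_0=1$. All agents update at every integer time, and $\kappa_j^i(t)=t$ for $j\ne1$. For $i\ne1$, put $\kappa_1^i(t)=1$ when $t<\tau_1$, and

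$$\kappa_1^i(t)=\tau_{k-1}\qquad\text{for }\tau_k\le t<\tau_{k+1},\ k\ge1.$$

This satisfies D1–D3. Let $y(t)$ be the action of agent $1$ that is in effect for the others at time $t$. A *flip* occurs at $t$ if $y(t)\ne y(t-1)$. For $k\ge1$, there is a flip at $\tau_{k+1}$ exactly when $a_1(\tau_k)\ne a_1(\tau_{k-1})$. This is already decided at time $\tau_k$.

**What the other agents see.** A *history* of length $|h|=t$ is a sequence $h=(\mathbf a_{-1}(s),y(s))_{s\le t}$. There are finitely many of each length. The rule specifies a law $\pi(h)$ for $\mathbf a_{-1}(t+1)$, which is the same in both games and does not depend on $H$.

More generally, let $h$ be any history, and let $H=\{\tau_1<\tau_2<\cdots\}$ lie above $\tau_0=|h|$. An *$(h,H)$-process* is a sequence $(h_t)_{t\ge|h|}$ of successive random extensions of $h$, adapted to finite $\sigma$-fields $(\mathcal F_t)$, with three properties.

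- **P1.** Given $\mathcal F_t$, the profile $\mathbf a_{-1}(t+1)$ has law $\pi(h_t)$.
- **P2.** New flips occur only at times in $H$, and the event of a flip at $\tau_{k+1}$ belongs to $\mathcal F_{\tau_k}$.
- **P3.** Almost surely there are infinitely many flips.

Write $h_{(\ell)}$ for the history at the $\ell$th new flip. The process *hits* a set $\mathcal E$ of histories if $h_{(\ell)}\in\mathcal E$ for some $\ell\ge1$. Conditioning on an atom of $\mathcal F_{\tau_k}$ gives an $(h_{\tau_k},H_k)$-process, where $H_k=\{\tau_{k+1},\tau_{k+2},\dots\}$.

For every $H$, both $G^-$ and $G^+$ generate $(h_1,H)$-processes from the same initial history $h_1$. Property P3 follows from (6) and the conditional Borel–Cantelli lemma.

**Sparse sets.** Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. A statement holds *for sparse $H$* if one can assign a set $X_s\in\mathcal U$ to every finite increasing sequence $s$ so that the statement holds whenever

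$$\tau_{k+1}\in X_{(\tau_1,\dots,\tau_k)}\qquad\text{for all }k\ge0.$$

Such sets $H$ exist, because members of $\mathcal U$ are infinite. Finitely many statements that hold for sparse $H$ also hold simultaneously for sparse $H$. We will use the following stronger form.

> **Diagonal property.** Suppose that each statement $\Phi_{e,k}$, indexed by a history $e$ and an integer $k\ge0$, holds for sparse $H$. Then, for sparse $H$, the statement $\Phi_{e,k}$ is true of $H_k$ for every $k$ and every $e$ of length $\tau_k$.

Indeed, once $\tau_0,\dots,\tau_\ell$ are fixed, only finitely many pairs $(e,k)$ constrain $\tau_{\ell+1}$. The corresponding members of $\mathcal U$ can be intersected.

The next lemma says that, on a sparse set, it hardly matters who decides the flips. It is proved in Appendix D.

**Lemma C.1.** *For every set $\mathcal E$ of histories, there is a function $w_{\mathcal E}$ from histories to $[0,1]$ with the following property. For every $h$ and $\eta>0$, and for sparse $H$, every $(h,H)$-process hits $\mathcal E$ with a probability within $\eta$ of $w_{\mathcal E}(h)$.*

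Let $\mathcal E$ be the set of histories after which agent $2$ plays action $0$ with probability at least $1/2$. Let $\mathcal D=\{h:w_{\mathcal E}(h)<1/2\}$. By the diagonal property, we can fix one $H$ for which the conclusion of Lemma C.1 holds with $\eta=1/8$ in all of the following cases:

- for $\mathcal D$ and $(h_1,H)$;
- for $\mathcal E$ and $(e,H_k)$, whenever $|e|=\tau_k$.

In $G^-$, (6) implies that almost surely only finitely many flip histories lie in $\mathcal E$. Choose $\ell\ge1$ such that $\mathcal E$ is hit after the $\ell$th flip with probability at most $1/8$. Conditioning at that flip gives $\mathbf E[w_{\mathcal E}(h_{(\ell)})]\le1/4$. By Markov's inequality, $h_{(\ell)}\in\mathcal D$ with probability at least $1/2$. Thus $w_{\mathcal D}(h_1)\ge3/8$.

It follows that, in $G^+$, the process hits $\mathcal D$ with probability at least $1/4$. Given the past at the first such hit, no later flip history lies in $\mathcal E$ with probability at least $3/8$. So with probability at least $3/32$, agent $2$ uses $q<1/2$ infinitely often in $G^+$. This contradicts (6) for $\theta=3/4$. ∎

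## D Proof of Lemma C.1

For a history $e$ and $x>|e|$, extend $e$ to length $x$ by drawing actions from $\pi$. Write $e^{x}$ for the random extension whose only new flip is at time $x$, and $e^{\circ x}$ for the one with no new flip. For a function $g$ from histories to $[0,1]$, define

$$\bar g(e)=\lim_{x\to\mathcal U}\mathbf E[g(e^x)].$$

For $x>t>|e|$, we can obtain $e^x$ by first forming $e^{\circ t}$. Ultrafilter limits commute with finite sums, so

$$\mathbf E[\bar g(e^{\circ t})]=\bar g(e).\tag{7}$$

**One flip.** We first show that, for every $g$, $h$ and $\eta>0$, and for sparse $H$, every $(h,H)$-process satisfies

$$\big|\mathbf E[g(h_{(1)})]-\bar g(h)\big|\le\eta.\tag{8}$$

By the definition of $\bar g$ and the diagonal property, we may require

$$\big|\mathbf E[g(e^{\tau_{k+1}})]-\bar g(e)\big|\le\eta2^{-k-1}\qquad\text{whenever }|e|=\tau_k.$$

Let $Y_k=\bar g(h_{\tau_k})$ if no new flip has occurred by time $\tau_k$, and $Y_k=g(h_{(1)})$ otherwise.

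Consider an atom of $\mathcal F_{\tau_k}$ on which no new flip has occurred, and put $e=h_{\tau_k}$. By P1 and P2, the conditional law of $h_{\tau_{k+1}}$ is either that of $e^{\tau_{k+1}}$ or that of $e^{\circ\tau_{k+1}}$. The requirement above handles the first case, and (7) handles the second. On all other atoms, $Y_{k+1}=Y_k$. Hence

$$|\mathbf E[Y_{k+1}]-\mathbf E[Y_k]|\le\eta2^{-k-1}.$$

We have $Y_0=\bar g(h)$, and $Y_k\to g(h_{(1)})$ almost surely by P3. Bounded convergence proves (8).

**Lower bound.** Define $w(h)$ as the supremum of all $c\in[0,1]$ such that, for sparse $H$, every $(h,H)$-process hits $\mathcal E$ with probability at least $c$. The lower bound in the lemma holds for $w_{\mathcal E}=w$ by definition.

**Upper bound.** Put $g=\max\{w,\mathbf 1_{\mathcal E}\}$. By the lower bound and the diagonal property, for sparse $H$, the conditional probability of hitting $\mathcal E$, given the past at the first flip, is at least $g(h_{(1)})-\eta$. By (8), the unconditional probability is at least $\bar g(h)-2\eta$ for sparse $H$. Since $\eta$ is arbitrary, the definition of $w$ gives

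$$\bar g(h)\le w(h)\qquad\text{for all }h.\tag{9}$$

Now fix $h$ and $\eta$. By (8), (9) and the diagonal property, the following holds for sparse $H$. Whenever $|e|=\tau_k$, every $(e,H_k)$-process has an expected value of $g$ at its first flip of at most $w(e)+\eta2^{-k-1}$.

Take any $(h,H)$-process. Let $\sigma$ be the least $\ell\ge1$ with $h_{(\ell)}\in\mathcal E$, or $\infty$ if there is none. Put $h_{(0)}=h$, $V_0=w(h)$, and $V_\ell=g(h_{(\ell\wedge\sigma)})$ for $\ell\ge1$.

On $\{\sigma>\ell\}$, we have $V_\ell=w(h_{(\ell)})$, and $|h_{(\ell)}|=\tau_k$ for some $k\ge\ell$. On $\{\sigma\le\ell\}$, we have $V_{\ell+1}=V_\ell=1$. Therefore $\mathbf E[V_{\ell+1}]\le\mathbf E[V_\ell]+\eta2^{-\ell-1}$, and

$$\mathbf P[\sigma\le\ell]\le\mathbf E[V_\ell]\le w(h)+\eta.$$

Letting $\ell\to\infty$ gives the upper bound. ∎

## References

[1] R. Ao, S. Cen and Y. Chi, "Asynchronous gradient play in zero-sum multi-agent games," arXiv:2211.08980, 2022.

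[2] Y. Babichenko, "Completely uncoupled dynamics and Nash equilibria," *Games and Economic Behavior*, 76(1):1-14, 2012.

[3] K.A. Bartlett, R.A. Scantlebury and P.T. Wilkinson, "A note on reliable full-duplex transmission over half-duplex links," *Communications of the ACM*, 12(5):260-261, 1969.

[4] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[5] K. Censor-Hillel, S. Cohen, R. Gelles and G. Sela, "Distributed computations in fully-defective networks," arXiv:2205.11148, 2022.

[6] E.W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Communications of the ACM*, 17(11):643-644, 1974.

[7] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko and M. Zhang, "Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents," arXiv:2611.07773, 2026.

[8] D.P. Foster and H.P. Young, "Regret testing: learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics*, 1(3):341-367, 2006.

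[9] F. Galvin and K. Prikry, "Borel sets and Ramsey's theorem," *Journal of Symbolic Logic*, 38(2):193-198, 1973.

[10] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games and Economic Behavior*, 60(1):135-154, 2007.

[11] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior*, 69(1):107-126, 2010.

[12] S. Hart and A. Mas-Colell, "Stochastic uncoupled dynamics and Nash equilibrium," *Games and Economic Behavior*, 57:286-303, 2006.

[13] A. Héliou, P. Mertikopoulos and Z. Zhou, "Gradient-free online learning in games with delayed rewards," arXiv:2006.10911, 2020.

[14] A.D. Jaggard, N. Lutz, M. Schapira and R.N. Wright, "Dynamics at the boundary of game theory and distributed computing," arXiv:1509.02955, 2015.

[15] R. Manohar and Y. Moses, "Asynchronous signalling processes," Proceedings of the IEEE International Symposium on Asynchronous Circuits and Systems, 2019.

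[16] S. Pal and R.J. La, "A simple learning rule with monitoring leading to Nash equilibrium under delays," manuscript, University of Maryland.

[17] S. Todorcevic, *Introduction to Ramsey Spaces*, Princeton University Press, 2010.

[18] B. Yongacoglu, G. Arslan and S. Yüksel, "Unsynchronized decentralized Q-learning: two timescale analysis by persistence," arXiv:2308.03239, 2023.
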